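# A SHORT PROOF OF THE CONSISTENCY OF THE FAST BOOTSTRAP UNDER LOCAL DOMINATION

Claude

*Autonomous unpublished manuscript*

> We give a short, self-contained proof of the theorem of Salibian-Barrera and Zamar (2002) that the fast bootstrap reproduces the limit distribution of an MM-regression estimate. An exact identity expresses the bootstrap replicate through three resampled averages, and one characteristic function gives their joint limit. We assume i.i.d. data, consistent estimates, bounded losses with two continuous derivatives, three of the original nondegeneracy conditions, and an integrable bound for five of the original integrands near the limiting parameter. No rate of convergence is assumed. The bootstrap distribution converges almost surely if the estimates do, and in probability otherwise. The local bound, this distinction between modes of convergence, and the formula for one correction factor follow the original proof rather than the printed statement. We show that the theorem is false if any of these three repairs is omitted.

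*AMS 2000 subject classifications.* 62F35, 62F40, 62G20, 62J05.

*Key words and phrases.* Regression, MM-estimates, S-scale, fast bootstrap.

**1. Introduction.** The fast bootstrap of Salibian-Barrera and Zamar (2002), hereafter SZ, estimates the distribution of an MM-regression estimate [Yohai (1987)] computed with an S-scale [Rousseeuw and Yohai (1984)]. Each resample costs one weighted least squares fit with frozen weights, followed by a linear correction. Theorem 1 of SZ asserts that the corrected replicates have the same limit distribution as the estimate, whether or not the errors are symmetric. That theorem is our subject. We do not consider their result on breakdown points.

SZ represent the estimates as a fixed point of a map on $\mathbb R^{2p+1}$. Their proof then has three demanding parts:

- *Expanding the map.* The map contains inverses of random matrices. It is differentiated twice, its Jacobian is inverted by blocks, and the computation of the remainder is omitted.
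- *Obtaining a rate.* The remainder is negligible because all three estimates, including the auxiliary S-regression estimate, are taken to be $\sqrt n$-consistent. For their asymptotic theory SZ refer to Salibian-Barrera (2000).
- *Resampling at an estimated parameter.* This is handled by a Mallows distance argument in the manner of Bickel and Freedman (1981), followed by the delta method.

The fixed-point approach was extended to multivariate estimates by Salibian-Barrera, Van Aelst and Willems (2006, 2008). Basiri, Ollila and Koivunen (2015) treated a subsampled version with Donsker theorems and the functional delta method, taking Hadamard differentiability as a hypothesis. For the estimate itself, Croux, Dhaene and Hoorelbeke (2003) and Fasano, Maronna, Sued and Yohai (2012) work with the full system of estimating equations. That route requires a nonsingular Hessian for the S-regression estimate, which is not among the hypotheses listed by SZ.

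Our proof does without the three parts above. The fixed-point map is never expanded, because the replicate satisfies the exact identity (3.3). The bootstrap limit comes from the textbook characteristic function proof of the central limit theorem, with $n^{-1/2}$ treated as one more estimated parameter. The S-scale is a minimum, so it can be trapped between two averages, and no rate is needed for the point where the minimum is attained. The mean value theorem then gives the limit of the MM-estimate. The argument uses two short lemmas, both proved here.

Read literally, the printed theorem is false, and we prove it in the form that the argument of SZ requires. One correction factor must be the one defined in their proof. The integrability conditions must hold near the limiting parameter and not only at it. An almost sure conclusion needs almost sure consistency. We show that none of these repairs can be left out. In all other respects our hypotheses are contained in theirs, and several of theirs are dropped.

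The ingredients have a history. Resampling estimating functions and one-step approximations goes back to Schucany and Wang (1991), Hu and Zidek (1995) and Hu and Kalbfleisch (2000). That a sample minimum behaves like the sample criterion at the population minimizer is a principle of stochastic programming [Shapiro (1991)]. Lemma 2 is the symmetrization and contraction argument of Ledoux and Talagrand (1991), in the one-sided form of Meir and Zhang (2003). The bound (A.1) is a local version of Landau's (1913) inequality. What we add is their combination into a complete proof, and the counterexamples.

Sections 2 and 3 define the estimates and the fast bootstrap. Section 4 states the theorem, Section 5 gives two counterexamples and Section 6 concludes. The proof is in the Appendix and does not use Section 5.

**2. Definitions and notation.** Let $z_i=(y_i,x_i)$, $i\ge1$, be independent copies of $z=(y,x)\in\mathbb R\times\mathbb R^p$, with distribution $H$. This includes the linear model and the contamination neighborhoods of SZ. Throughout we assume:

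R. The functions $\rho_0,\rho_1:\mathbb R\to[0,1]$ are even, nondecreasing on $[0,\infty)$ and twice continuously differentiable.

Fix $0<b<1$. For $t\in\mathbb R^p$, the M-scale $\hat\sigma_n(t)$ solves

$$\frac1n\sum_{i=1}^n\rho_0\Big(\frac{y_i-x_i't}{\hat\sigma_n(t)}\Big)=b. \tag{2.1}$$

Its minimum over $t$ is the S-scale $\hat\sigma_n$, attained at the S-regression estimate $\tilde\beta_n$. As in SZ, the MM-estimate $\hat\beta_n$ is a solution of

$$\frac1n\sum_{i=1}^n\rho_1'\Big(\frac{y_i-x_i'\hat\beta_n}{\hat\sigma_n}\Big)x_i=0. \tag{2.2}$$

Since $\hat\sigma_n\le\hat\sigma_n(t)$, the monotonicity of $\rho_0$ gives

$$\frac1n\sum_{i=1}^n\rho_0\Big(\frac{y_i-x_i't}{\hat\sigma_n}\Big)\ge b\quad\text{for all }t,\text{ with equality at }t=\tilde\beta_n. \tag{2.3}$$

Put $\hat\theta_n=(\hat\beta_n,\hat\sigma_n,\tilde\beta_n)$ and denote its limit by $\theta=(\beta,\sigma,\tilde\beta)$. For a parameter value $\tau=(t,s,\tilde t)$ with $s>0$, let $u=(y-x't)/s$ and $\tilde u=(y-x'\tilde t)/s$. We use the following continuous functions of $(z,\tau)$:

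$$g=\rho_1'(u)x,\qquad h=\frac{\rho_0(\tilde u)}{b}-1,\qquad a=\frac{\rho_0'(\tilde u)\tilde u}{b},\qquad c=\rho_1''(u)\,u\,x,$$

$$W=\frac{\rho_1'(u)}{u}\,xx',\qquad J=\rho_1''(u)\,xx',\qquad \tilde J=\rho_0''(\tilde u)\,xx'.$$

Here $\rho_1'(u)/u$ means $\rho_1''(0)$ at $u=0$. Note that

$$\partial g/\partial t=-J/s,\qquad \partial g/\partial s=-c/s,\qquad \partial h/\partial s=-a/s. \tag{2.4}$$

For any function $f(z,\tau)$, write $f_n(\tau)=n^{-1}\sum_i f(z_i,\tau)$ and $\bar f(\tau)=Ef(z,\tau)$. Let $z_1^*,\dots,z_n^*$ be drawn with replacement from the sample. We abbreviate

$$f_n=f_n(\hat\theta_n),\qquad f_n^*=\frac1n\sum_{i=1}^n f(z_i^*,\hat\theta_n),\qquad \bar f=\bar f(\theta).$$

Thus $g_n=0$ and $h_n=0$.

**3. The fast bootstrap.** Let $r_i^*=y_i^*-x_i^{*\prime}\hat\beta_n$, $\tilde r_i^*=y_i^*-x_i^{*\prime}\tilde\beta_n$ and $\omega_i^*=\rho_1'(r_i^*/\hat\sigma_n)/r_i^*$. The uncorrected replicates of SZ are

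$$\hat\beta_n^*=\Big[\sum_{i=1}^n\omega_i^*x_i^*x_i^{*\prime}\Big]^{-1}\sum_{i=1}^n\omega_i^*x_i^*y_i^*,\qquad \hat\sigma_n^*=\frac{\hat\sigma_n}{nb}\sum_{i=1}^n\rho_0(\tilde r_i^*/\hat\sigma_n). \tag{3.1}$$

With $M_n=J_n^{-1}W_n$ and $d_n=-a_n^{-1}J_n^{-1}c_n$, the fast bootstrap replicate is defined by

$$\hat\beta_n^{R*}-\hat\beta_n=M_n(\hat\beta_n^*-\hat\beta_n)+d_n(\hat\sigma_n^*-\hat\sigma_n). \tag{3.2}$$

It may be given any value when one of the inverses does not exist.

Substituting $y_i^*=x_i^{*\prime}\hat\beta_n+r_i^*$ in (3.1) gives $\hat\beta_n^*-\hat\beta_n=\hat\sigma_n(W_n^*)^{-1}g_n^*$. Also $\hat\sigma_n^*-\hat\sigma_n=\hat\sigma_nh_n^*$. Hence

$$\hat\beta_n^{R*}-\hat\beta_n=\hat\sigma_nJ_n^{-1}\big[W_n(W_n^*)^{-1}g_n^*-a_n^{-1}c_nh_n^*\big]. \tag{3.3}$$

REMARK 1. Our $M_n$ and $a_n$ are (3.6) and (3.8) of SZ. Our $d_n$ is the block $-\mathcal A^{-1}v/a$ of their matrix (A.7), which is the factor used in their proof. Indeed, the first two components of their map are $t+sW_n(\tau)^{-1}g_n(\tau)$ and $s+sh_n(\tau)$, so their $\mathcal A$, $v$ and $a$ equal $W_n^{-1}J_n$, $W_n^{-1}c_n$ and $a_n$. Their displayed formula (3.7) is instead $-\hat\sigma_nd_n$. Remark 5 shows that this must be corrected.

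**4. Asymptotic properties of the fast bootstrap.** The theorem identifies both limits.

THEOREM 1 (Consistency of the fast bootstrap). *Assume* R, *and suppose that $\hat\theta_n\to\theta$ in probability, with $\sigma>0$. Suppose also that:*

1. *there are a ball centered at $\theta$ and a function $L$ with $EL(z)<\infty$ such that the norms of $W$, $J$, $\tilde J$, $c$ and $a$ are at most $L(z)$ for all $\tau$ in the ball;*
2. *$\bar W$ and $\bar J$ are nonsingular and $\bar a\ne0$.*

*Then $\sigma\bar J^{-1}[g(z,\theta)-\bar a^{-1}\bar c\,h(z,\theta)]$ has mean zero and a finite covariance matrix $\Sigma$, and the following hold.*

(a) *$\sqrt n(\hat\beta_n-\beta)$ converges weakly to $N(0,\Sigma)$.*

(b) *Along almost every sample sequence for which $\hat\theta_n\to\theta$, the conditional distribution of $\sqrt n(\hat\beta_n^{R*}-\hat\beta_n)$ converges weakly to $N(0,\Sigma)$. For strongly consistent estimates this covers almost all sample sequences.*

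(c) *In any case, the Prokhorov distance between that conditional distribution and $N(0,\Sigma)$ tends to zero in probability.*

REMARK 2. Condition 2 is assumed by SZ. The five integrands in condition 1 all appear in their conditions 1 and 2, where they are required to have finite means at an unspecified residual $r$. To pass to the limit at an estimated parameter, SZ use a law of large numbers (their Lemma 2) for integrands that are continuous in $\tau$ uniformly in $z$. Such an integrand satisfies $\|f(z,\tau)\|\le\|f(z,\theta)\|+1$ near $\theta$. So condition 1 holds whenever that lemma applies to these integrands. Finite means at $\theta$ alone do not suffice (Section 5.2).

Condition 1 also holds if $\rho_0$ and $\rho_1$ are constant outside a bounded interval and $E\|x\|^2<\infty$. If $y-x'\beta$ is independent of $x$, this moment condition already follows from the assumptions of SZ, because $\bar W=E[\rho_1'(u)/u]\,E[xx']$ is finite and nonsingular.

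REMARK 3. SZ state consistency in probability, but the last step of their proof uses almost sure consistency. Parts (b) and (c) give the conclusion under each assumption. The almost sure conclusion can fail under the weaker one (Section 5.1). Fasano, Maronna, Sued and Yohai (2012) give conditions for strong consistency.

REMARK 4. We do not need third derivatives, condition 3 of SZ, or four of the eight expectations in their condition 1. In particular, Theorem 1 applies to Tukey's bisquare loss, whose third derivative is discontinuous. The matrix $E\tilde J(z,\theta)$ may be singular.

REMARK 5. With $-\hat\sigma_nd_n$ in place of $d_n$, the proof of (b) gives the same limit with $\bar c$ replaced by $-\sigma\bar c$. Both formulas are therefore valid when $\bar c=0$. Suppose instead that $\bar c\neq0$ and $h(z,\theta)$ has positive variance. Rescaling $y$ changes $\sigma$ but leaves $g(z,\theta)$, $h(z,\theta)$, $\bar J$, $\bar c$ and $\bar a$ unchanged. As $\sigma\to\infty$, the matrix $\Sigma/\sigma^2$ stays fixed while the covariance of $\bar J^{-1}[g+\sigma\bar a^{-1}\bar c\,h]$ is unbounded. So formula (3.7) of SZ does not in general give the right limit.

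**5. Examples.** In both examples $H$ is discrete, $b=E\rho(y)$, and

$$\rho_0(u)=\rho_1(u)=\rho(u)=1-(1-u^2)_+^4 .$$

This loss meets all the requirements of SZ, and $\rho''>0$ on $[-1/3,1/3]$. Hence $q(v)=\frac12[\rho(\frac16-v)+\rho(\frac16+v)]$ satisfies $q(v)-q(0)\ge\gamma\min(1,v^2)$ for some $\gamma>0$. In each example we shall have, for some $\gamma_1>0$,

$$E\rho(y-x't)-b\ge\gamma_1\min(1,\|t\|^2). \tag{5.1}$$

It follows that $(\hat\sigma_n,\tilde\beta_n)\to(1,0)$ almost surely. Indeed, the empirical distribution converges in total variation, so the average loss converges uniformly in $(t,s)$. The infimum over $t$ of $E\rho((y-x't)/s)$ is above $b$ for $s<1$ and below $b$ for $s>1$, so $\hat\sigma_n\to1$. Since $\rho(\cdot/s)\to\rho$ uniformly as $s\to1$, (5.1) then gives $\tilde\beta_n\to0$.

5.1. *Consistency in probability does not give an almost sure conclusion.* Let $x=1$. Let $y$ take each of the values $\pm\frac16$ with probability $\frac13$, and each of $10\pm\frac16$ with probability $\frac16$. Then $E\rho(y-t)=\frac23q(t)+\frac13q(t-10)$ satisfies (5.1) and has a strict local minimum at $10$. So (2.2) has two sequences of solutions, converging almost surely to $0$ and to $10$. Theorem 1 applies to each, with $\bar c=0$. The limit variances are $\Sigma=\frac32[\rho'(\frac16)/\rho''(\frac16)]^2$ and $2\Sigma$.

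Let $\hat\beta_n$ be the second solution when $\frac16$ and $-\frac16$ occur equally often in the sample, and the first solution otherwise. The difference of the two counts is a lazy simple random walk. Ties therefore have probability tending to zero, but almost surely occur infinitely often. Thus $\hat\beta_n\to0$ in probability and $\sqrt n\hat\beta_n$ has limit $N(0,\Sigma)$. Yet along almost every sample sequence the fast bootstrap distributions have $N(0,2\Sigma)$ as a limit point.

5.2. *Finite means at the limit are not enough.* Let $x=(1,w)'$ and $\mu_k=1/k!$. For $k\ge4$, put mass $\eta\mu_k^2$ at "outlier $k$," the point $(y,w)=(k,k/\mu_k)$. Divide the remaining mass equally among the four regular points $(\pm\frac16,\pm1)$.

Say that $t=(\alpha,\mu)'$ *fits* a point if its loss there is less than 1. When $|\alpha|\le1$ and the scale is at most 2, fitting outlier $k$ forces

$$|\mu/\mu_k-1|<3/k. \tag{5.2}$$

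So at scale 1 the outliers fitted by any $t$ have mass at most $32\eta\min(1,\|t\|^2)$. The regular points have average loss $\frac12[q(\alpha+\mu)+q(\alpha-\mu)]$. Hence (5.1) holds for small $\eta>0$.

Take $\hat\beta_n=\tilde\beta_n$, which by (2.3) minimizes the MM loss globally. The estimates are strongly consistent. At the limit, all derivatives of $\rho$ vanish at the outliers, so every expectation and inverse listed by SZ exists. We show that $\sqrt n\hat\beta_n$ nevertheless has no limit distribution.

Suppose it has one, so that it is tight. Fix $\lambda>0$, take $n=\lceil\lambda^2/\mu_k^2\rceil$ and let $k\to\infty$. Let $S_n=n^{-1/2}\sum\operatorname{sign}(y_i)x_i$, summed over the regular observations. At scale $\hat\sigma_n$, their total loss at $v/\sqrt n$ minus their total loss at $0$ is, by Taylor's formula,

$$\kappa\|v\|^2-\rho'(\tfrac16)S_n'v+o_P(1)$$

uniformly for bounded $v$, where $\kappa>0$ is a constant. So if $\|S_n\|\le2$, moving from $\hat\beta_n$ to $(0,\mu_k)'$ raises their total loss by at most $K+o_P(1)$, for a constant $K=K(\lambda)$.

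Let $A_n$ be the event that $\|S_n\|\le2$, outlier $k$ occurs more than $K+1$ times, and no later outlier occurs. The count of outlier $k$ is asymptotically Poisson with mean $\eta\lambda^2$, and the expected count of later outliers tends to zero. Given the outlying observations, $\|S_n\|^2$ has mean at most 2. Hence $\liminf P(A_n)>0$.

By tightness and (5.2), the probability that $\hat\beta_n$ fits an earlier outlier tends to zero. So on $A_n$, apart from an event of vanishing probability, $\hat\beta_n$ must fit outlier $k$. Otherwise the line $(0,\mu_k)'$, which passes through that point, would have smaller total loss. By (5.2), the second coordinate of $\sqrt n\hat\beta_n$ is then $\lambda+o(1)$. Its limit distribution thus has an atom at every $\lambda>0$, which is impossible.

**6. Some concluding remarks.** Identity (3.3) explains the method. Apart from the factor $W_n(W_n^*)^{-1}$, which tends to the identity under the conditions of Theorem 1, the fast bootstrap averages resampled values of the estimated influence function.

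Lemma 2 below is needed only because we assume no rate for $\tilde\beta_n$. If one grants $\tilde\beta_n-\tilde\beta=O_P(n^{-1/2})$, as the proof of SZ does, the lemma can be deleted. The derivative of $h_n(\tau)$ in $\tilde t$ vanishes at $\hat\theta_n$ by (2.3), so Lemma 1 and the mean value theorem then give (A.2) directly.

## APPENDIX

**Proofs.** We use the strong law of large numbers, the central limit theorem for i.i.d. vectors, Lévy's continuity theorem and basic facts about weak convergence.

LEMMA 1. *Let $L\ge0$ and $EL(z)<\infty$. Almost every sample sequence has the following property. Let $f(z,\lambda)$ be jointly continuous, with $\lambda$ in a closed subset of a Euclidean space, and let $\|f(z,\lambda)\|\le CL(z)$ for a constant $C$. Then $\lambda_n\to\lambda$ implies $f_n(\lambda_n)\to\bar f(\lambda)$.*

PROOF. Let $H_n$ be the empirical distribution. By the strong law, almost surely $H_n\to H$ weakly and $\int_{L>k}L\,dH_n\to\int_{L>k}L\,dH$ for every integer $k$. Fix such a sample sequence and let $Z_n$ have distribution $H_n$. By the continuous mapping theorem, $f(Z_n,\lambda_n)$ converges weakly to $f(z,\lambda)$. These variables are bounded by $CL(Z_n)$, so they are uniformly integrable and their means converge. $\square$

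The null set depends on neither $f$ nor $(\lambda_n)$. So $\lambda_n$ may depend on the data, and the convergence is uniform over any sets that shrink to $\lambda$.

LEMMA 2. *Let $T\subset\mathbb R^p$ be the closed ball with center $t_0$ and radius $\delta$. Let $\phi(z,t)$ be bounded and continuous, and suppose that $|\phi(z,t_1)-\phi(z,t_2)|\le|v(z)'(t_1-t_2)|$ for $t_1,t_2\in T$, where $E\|v(z)\|^2<\infty$. Then $\nu_n(t)=\sqrt n[\phi_n(t)-\bar\phi(t)]$ satisfies*

$$E\sup_{t\in T}\,[\nu_n(t_0)-\nu_n(t)]\le2\delta\,(E\|v(z)\|^2)^{1/2}.$$

PROOF. Take an independent copy $(z_i^\circ)$ of the sample and independent fair signs $e_i$. Since $E\nu_n(t_0)=0$, Jensen's inequality and the exchangeability of $z_i$ and $z_i^\circ$ bound $\sqrt n$ times the left side by

$$E\sup_t\sum_i e_i[\phi(z_i^\circ,t)-\phi(z_i,t)]\le2E\sup_t\sum_i e_i\phi(z_i,t).$$

For fixed $z$ and any bounded function $F$ on $T$,

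$$\begin{aligned}\sup_t(F+\phi)+\sup_t(F-\phi)&\le\sup_{t_1,t_2}\big[F(t_1)+F(t_2)+|v'(t_1-t_2)|\big]\\&=\sup_t(F+v't)+\sup_t(F-v't),\end{aligned}$$

because the absolute value can be dropped by symmetry in $t_1$ and $t_2$. Conditioning on everything except $e_i$, we may therefore replace $\phi(z_i,t)$ by $v(z_i)'t$, one $i$ at a time, without decreasing the expectation. The resulting bound is $2\delta E\|\sum_ie_iv(z_i)\|\le2\delta(nE\|v(z)\|^2)^{1/2}$. $\square$

PROOF OF THEOREM 1. Every subsequence has a further subsequence along which $\hat\theta_n\to\theta$ almost surely, and the arguments below apply along any subsequence. So (c) follows from the proof of (b), and in proving (a) we may assume almost sure convergence.

*Step 1: Moments.* Take the ball in condition 1 to be closed and contained in $\{s>0\}$, and from now on restrict $\tau$ to the concentric ball of half the radius. Moving $t$ a distance $s\eta$ in the direction $-x$ changes $u$ to $u+\eta\|x\|$. This stays in the original ball for all $\eta$ up to some constant $\eta_0\in(0,1]$. Since $0\le\rho_1\le1$ and $\|J\|\le L$, Taylor's formula gives

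$$\eta\,|\rho_1'(u)|\,\|x\|\le1+\eta^2L/2 .$$

Add a constant to $L$ so that $L\ge\eta_0^{-2}$, and take $\eta=L^{-1/2}$. This and the same argument for $\rho_0$, using $\tilde J$, give

$$|\rho_1'(u)|\,\|x\|\le2\sqrt L,\qquad|\rho_0'(\tilde u)|\,\|x\|\le2\sqrt L. \tag{A.1}$$

Thus $\|g\|^2+h^2\le CL$, and $\Sigma$ is finite. Along a sample sequence as in Lemma 1 with $\hat\theta_n\to\theta$, we get $(W_n,J_n,c_n,a_n)\to(\bar W,\bar J,\bar c,\bar a)$, and also $\bar g=\lim g_n=0$ and $\bar h=\lim h_n=0$.

*Step 2: The bootstrap.* Fix such a sample sequence. Let $\ell$ be a real linear combination of the coordinates of $(g,h)$, and let $m$ be one of the entries of $W$ or any real linear combination of them. For $0<\epsilon\le1$ put

$$f(z,\tau,\epsilon)=\frac{e^{\mathrm i\epsilon\ell+\mathrm i\epsilon^2m}-1-\mathrm i\epsilon\ell}{\epsilon^2},\qquad f(z,\tau,0)=\mathrm im-\frac{\ell^2}2 .$$

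This function is jointly continuous, and $|f|\le|m|+\ell^2/2\le CL$. Let $E^*$ denote expectation over the resample. Since $\ell_n=0$, Lemma 1 with $\lambda_n=(\hat\theta_n,n^{-1/2})$ gives

$$E^*\exp\big(\mathrm i\sqrt n\,\ell_n^*+\mathrm i\,m_n^*\big)=\Big[1+\frac{f_n(\hat\theta_n,n^{-1/2})}{n}\Big]^n\longrightarrow\exp\Big(\mathrm i\,\bar m-\tfrac12E\,\ell(z,\theta)^2\Big).$$

By Lévy's theorem, $(\sqrt n\,g_n^*,\sqrt n\,h_n^*,W_n^*)$ converges weakly to $(\xi,\zeta,\bar W)$, where $(\xi,\zeta)$ is centered normal with the covariance of $(g(z,\theta),h(z,\theta))$. By condition 2, the inverses in (3.3) exist with conditional probability tending to one. Hence $\sqrt n(\hat\beta_n^{R*}-\hat\beta_n)$ converges weakly to $\sigma\bar J^{-1}[\xi-\bar a^{-1}\bar c\,\zeta]$, which is $N(0,\Sigma)$. This proves (b).

*Step 3: The scale.* Write the parameter of $h$ as $(\tilde t,s)$. By (2.3) and its limit under Lemma 1, for every $\tilde t$,

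$$h_n(\tilde t,\hat\sigma_n)\ge0=h_n(\tilde\beta_n,\hat\sigma_n),\qquad\bar h(\tilde t,\sigma)\ge0=\bar h(\tilde\beta,\sigma).$$

With $\nu_n(\tilde t)=\sqrt n[h_n(\tilde t,\sigma)-\bar h(\tilde t,\sigma)]$, it follows that

$$\begin{aligned}\sqrt n\,[h_n(\tilde\beta,\sigma)-h_n(\tilde\beta,\hat\sigma_n)]&\le\nu_n(\tilde\beta),\\ \sqrt n\,[h_n(\tilde\beta_n,\sigma)-h_n(\tilde\beta_n,\hat\sigma_n)]&\ge\nu_n(\tilde\beta_n).\end{aligned}$$

By (2.4), the mean value theorem and Lemma 1, each left side has the form $(\bar a/\sigma+o(1))\sqrt n(\hat\sigma_n-\sigma)$ almost surely. Here $\bar a>0$, because $a\ge0$ and $\bar a\neq0$.

By (A.1), Lemma 2 applies to $h$ at $s=\sigma$ on small balls centered at $\tilde\beta$, with $v=2\sqrt L\,x/(b\sigma\|x\|)$, and $v=0$ if $x=0$. The supremum in that lemma is nonnegative, so Markov's inequality gives, for $\epsilon>0$ and small $\delta$,

$$P\big[\nu_n(\tilde\beta)-\nu_n(\tilde\beta_n)>\epsilon\big]\le P\big[\|\tilde\beta_n-\tilde\beta\|>\delta\big]+C\delta/\epsilon .$$

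Letting $n\to\infty$ and then $\delta\to0$ shows that $\nu_n(\tilde\beta_n)\ge\nu_n(\tilde\beta)-o_P(1)$. Since $\nu_n(\tilde\beta)=\sqrt n\,h_n(\theta)=O_P(1)$, the upper and lower bounds together give

$$\sqrt n(\hat\sigma_n-\sigma)=\sigma\bar a^{-1}\sqrt n\,h_n(\theta)+o_P(1). \tag{A.2}$$

*Step 4: The regression estimate.* Integrate (2.4) along the segment from $\hat\theta_n$ to $\theta$. Since $g_n(\hat\theta_n)=0$, Lemma 1 gives, almost surely,

$$g_n(\theta)=(\bar J/\sigma+o(1))(\hat\beta_n-\beta)+(\bar c/\sigma+o(1))(\hat\sigma_n-\sigma).$$

The matrix $\bar J$ is nonsingular, and $\sqrt n\,g_n(\theta)=O_P(1)$ by Step 1. So (A.2) yields

$$\sqrt n(\hat\beta_n-\beta)=\sigma\bar J^{-1}\sqrt n\,\big[g_n(\theta)-\bar a^{-1}\bar c\,h_n(\theta)\big]+o_P(1).$$

Part (a) follows from the central limit theorem. $\square$
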